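# How long can the PIA take to reach its quadratic region?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maeda and Jacka studied the local quadratic convergence of Howard's Policy Improvement Algorithm (PIA) for drift-controlled diffusions with a uniformly concave reward. They asked what rate holds before the quadratic region is reached.

We measure this initial phase against a bound $M$ on the drifts that the algorithm uses, its running rewards being bounded by 1. In every dimension $d\ge3$ we construct problems on the unit ball, satisfying their assumptions, on which the error stays above a fixed fraction of the size of the value function for $\exp(cM^{d/(d+1)})$ steps. The discount rate in these examples is very small, and it has to be.

The exponent is sharp. Consider Lipschitz, uniformly elliptic, uncontrolled noise on a smooth bounded convex domain, with any discount rate in $[0,1]$. Then $\exp(CM^{d/(d+1)})$ steps always bring the error below 1, even without concavity.

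## 1. Introduction

In [11], Maeda and Jacka consider a diffusion stopped on leaving a bounded domain. The drift is affine in the control, the noise is uncontrolled, and the reward is uniformly concave. For the payoffs generated by the PIA they give the estimate
$$\|V^{\pi_{i+1}}-V^{\pi_i}\|_{2,\beta}\le C_*\|V^{\pi_i}-V^{\pi_{i-1}}\|_{2,\beta}^2, \tag{1.1}$$
which they call quadratic local convergence (QLC). It becomes useful once an increment is smaller than $1/C_*$. Their second closing question asks for a rate outside this region.

Several global results have appeared since. Kerimkulov, Šiška and Szpruch [9] prove geometric convergence on a finite horizon. Gomes, Guo, Kim, Tran and Zhang [7] obtain global geometric and local quadratic convergence for parabolic problems. For exit problems, Ito, Reisinger and Zhang [8] prove global convergence which is asymptotically superlinear. For a discounted scheme of mesh $h$, Cho and Kim [2] show that order $h^{-1}\log(1/h)$ steps suffice. These are upper bounds, and they leave open whether the initial phase of an exit problem can really be long.

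We show that it can, and we find its worst-case length. The parameter is the size $M$ of the drift relative to the noise, that is, the Péclet number. For rewards bounded by 1 on the unit ball of $\mathbb R^d$, $d\ge3$, the worst case over discount rates in $[0,1]$ is
$$\exp\big(\Theta(M^{d/(d+1)})\big)\ \text{ steps.}$$
The lower bound holds under the assumptions of [11]. The upper bound needs no concavity. We know of no earlier lower bound that is superpolynomial in $M$ for a nondegenerate diffusion in a fixed dimension, and of no earlier upper bound that is subexponential in $M$ uniformly in the discount rate.

For finite state spaces, exponential lower bounds are due to Friedmann [5] for games and to Fearnley [3] for Markov decision processes. Zhong and Ye [12] have recently treated the deterministic case. Our example borrows the plan of [3, 5]: a binary counter whose bits are cycles, kept open by a delay line. We need a version with only nearest-neighbour interactions, and we need a diffusion to reproduce every one of its steps. Drawing a graph as a network of saddles is familiar in dynamical systems [1], and our small-noise estimates are of Freidlin–Wentzell type [4]. The upper bound uses the Kolmogorov–Tikhomirov count of Lipschitz functions [10].

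Section 2 fixes notation and Section 3 states the theorems. Section 4 builds the counter, and Section 5 lists open questions. The two theorems are proved in the Appendix.

## 2. Setup

Let $\mathcal E\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with $C^{2,\beta}$ boundary. The controlled process is
$$dZ_t=\mu(Z_t,\pi(Z_t))\,dt+\sigma(Z_t)\,dB_t,$$
stopped at its exit time $\tau_{\mathcal E}$. The matrix $a=\frac12\sigma\sigma^T$ is Lipschitz and satisfies $\nu^{-1}I\le a\le\nu I$.

A *policy* is a Borel map $\pi$ from $\mathcal E$ to the action space $A$ for which $\mu_\pi=\mu(\cdot,\pi(\cdot))$ and the reward $f^\pi=f(\cdot,\pi(\cdot))$ are bounded and Borel. Given $\alpha\in[0,1]$, put
$$V^\pi(x)=E_x\int_0^{\tau_{\mathcal E}}e^{-\alpha t}f^\pi(Z_t)\,dt,\qquad V=\sup_\pi V^\pi .$$
Write $L^\pi=\operatorname{tr}(aD^2)+\mu_\pi\cdot\nabla$. Then $V^\pi$ is the unique solution of
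$$L^\pi V^\pi-\alpha V^\pi+f^\pi=0$$
in $W^{2,p}\cap W_0^{1,p}$, $d<p<\infty$. The comparison principle holds in this class [6, Theorems 9.1 and 9.15].

A *run* of the PIA is a sequence of policies with
$$\pi_{i+1}(x)\in\operatorname*{arg\,max}_{\pi\in A}\{\mu(x,\pi)\cdot\nabla V^{\pi_i}(x)+f(x,\pi)\}.$$

We use Harnack's inequality in the following form [6, Theorems 8.17, 8.18 and 8.20].

**(H)** Let $u\ge0$ be a weak solution of $\operatorname{div}(a\nabla u+bu)+b'\cdot\nabla u+cu=g$ in a ball $B_{4r}$, where $r|b|+r|b'|+r^2|c|\le K$. Then
$$\sup_{B_r}u\le C(d,\nu,K)\big(\inf_{B_r}u+r^2\|g\|_\infty\big).$$

Throughout, $\gamma=d/(d+1)$.

## 3. Main Results

The first three assumptions are those of [11]. The second is already part of our setup.

**Assumption 1.** $A$ is a Euclidean space, and $\mu$ is an affine function of $\pi$ with constant coefficients.

**Assumption 2.** The control does not enter $\sigma$.

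**Assumption 3.** $f$ is $C^2$ in $\pi$, and $D^2_\pi f\le-\lambda I$ for some $\lambda>0$.

The fourth assumption concerns a run. It holds automatically if $|\mu|\le M$ and $|f|\le1$.

**Assumption 4.** $|\mu_{\pi_i}|\le M$ and $|f^{\pi_i}|\le1$ for all $i\ge0$, where $M\ge1$.

**Theorem 3.1.** *Let $d\ge3$, let $\mathcal E$ be the unit ball and let $\sigma=\sqrt2I$. There are $c,M_0>0$, depending only on $d$, with the following property. For every $M\ge M_0$ there exist*

- *a discount rate $0<\alpha\le\exp(-cM^\gamma)$,*
- *a problem satisfying Assumptions 1–3, with $\mu(x,\pi)=\pi\in\mathbb R^d$ and $\lambda=1$, and*
- *a run of Lipschitz policies satisfying Assumption 4,*

*such that, for all $0\le i\le\exp(cM^\gamma)$,*
$$\|V-V^{\pi_i}\|_\infty\ge\frac{2^{-14}}{\alpha}\qquad\text{and}\qquad\|V^{\pi_{i+1}}-V^{\pi_i}\|_\infty\ge1. \tag{3.1}$$
*There is also a problem with two actions and Lipschitz data, $|\mu|\le M$ and $|f|\le1$, which has a run satisfying (3.1) for the same range of $i$.*

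**Theorem 3.2.** *In the setup of Section 2, every run satisfying Assumption 4 obeys*
$$\|V-V^{\pi_i}\|_\infty\le\exp\big(CM-i\,e^{-CM^\gamma}\big),\qquad i\ge0 .$$
*Here $C$ depends only on $\mathcal E$, $\nu$ and the Lipschitz constant of $a$. Assumptions 1 and 3 are not required.*

Together, the theorems give the following.

**Corollary 3.3.** *Take $d\ge3$, the unit ball and $\sigma=\sqrt2I$. Let $\mathcal N(M)$ be the supremum of $\min\{i:\|V-V^{\pi_i}\|_\infty\le1\}$ over all problems, all $\alpha\in[0,1]$ and all runs satisfying Assumption 4. For large $M$,*
$$cM^{d/(d+1)}\le\log\mathcal N(M)\le CM^{d/(d+1)} .$$
*The same bounds hold if Assumptions 1–3 are imposed.*

*Remark 1.* Whenever (1.1) holds we may take $C_*\ge1$. By (3.1), the example then stays outside the quadratic region for $\exp(cM^\gamma)$ steps. The delay is not caused by asking for high accuracy. All payoffs of the run, and their limit $V$, are bounded by $1/\alpha$, so the relative error stays above $2^{-14}$.

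*Remark 2.* A very small discount rate is necessary. The proof of Theorem 3.2 also shows that $CM^C/\alpha$ steps bring the error below 1 when $\alpha>0$.

*Remark 3.* The data and the initial policy in Theorem 3.1 depend on $M$. We also use the fact that Assumption 3 is one-sided: our $D_\pi^2f$ has some very large negative eigenvalues. Tie-breaking plays no role in either example.

## 4. The Example

This section builds the finite problem that the diffusion will imitate. Fix $N\ge3$, $\eta=2^{-30N}$ and $\varepsilon=\eta^2$. For $1\le k\le N$ and $1\le j\le2N-1$, consider the system
$$
\begin{aligned}
z_N&=1,\qquad z_{k-1}=\max\{2u_k-1,\ 1-2u_k\},\\
u_k&=\max\{\eta w_k,\ (1-\varepsilon)u_k'+\varepsilon z_k\},\\
u_k'&=\max\{-\eta w_k,\ (1-\varepsilon)u_k+\varepsilon z_k\},\\
D_j&=\max\{0,\ 2D_{j-1}-1\},\qquad\text{where }D_0\text{ means }z_0,\\
w_1&=3z_0-2-\tfrac54D_1,\\
w_k&=w_{k-1}+5\cdot4^{2-2k}\big(D_{2k-2}-\tfrac14D_{2k-1}\big)\qquad(k\ge2).
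\end{aligned}\tag{4.1}
$$
Thus $w_k=3z_0-2+5\sum_{j=1}^{2k-1}(-\frac14)^jD_j$.

A *selection* picks one affine form in each maximum. A *step* solves the resulting linear system and then selects the larger form in every maximum. Lemma 4.2 shows that each such linear system has exactly one solution.

*Bit $k$* is the pair $(u_k,u'_k)$. Table 1 names its four states. The last two columns are obtained by solving the bit's two equations. A bit that is not closed is *open*.

**Table 1.** States of a bit, with $z=z_k$ and $w=w_k$.

| State | Forms used by $u_k$, $u_k'$ | Second minus first form, for $u_k$ | Second minus first form, for $u'_k$ |
|---|---|---|---|
| closed | second, second | $z-\eta w$ | $z+\eta w$ |
| $+$ | first, second | $\varepsilon(2-\varepsilon)(z-\eta w)$ | $\varepsilon z+(2-\varepsilon)\eta w$ |
| $-$ | second, first | $\varepsilon z-(2-\varepsilon)\eta w$ | $\varepsilon(2-\varepsilon)(z+\eta w)$ |
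| $0$ | first, first | $\varepsilon z-(2-\varepsilon)\eta w$ | $\varepsilon z+(2-\varepsilon)\eta w$ |

A closed bit has $u_k=z_k$. An open bit has $|u_k|\le\eta|w_k|+\varepsilon|z_k|$.

Call a selection *ready with count $m$* if:

- $m=\sum_{k\text{ closed}}2^{k-1}$, and every open bit is in state $0$ or $-$;
- $z_{k-1}$ uses $2u_k-1$ exactly when bit $k$ is closed;
- every $D_j$ uses the form $0$.

**Lemma 4.1.** *Start from a ready selection with count $m$. If $k$ is its lowest open bit, then after $2k+2$ steps the selection is ready with count $m+1$. If all bits are closed, they stay closed. At every step, the two forms in each maximum differ by at least $\varepsilon$.*

*Proof.* Define the *ideal values* of $z,D,w$ for a selection by setting $u_l=0$ for open bits and $u_l=z_l$ for closed bits. We show by induction on the time $s$ that they are given by Table 2.

**Table 2.** Ideal values during one round.

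| Time | $z_l$ | $D_j$ | $w_l$ |
|---|---|---|---|
| $0\le s\le2k$ | $1$ | $\mathbf 1_{j\le s}$ | $(-\frac14)^{\min(s,2l-1)}$ |
| $s=2k+1$ | $1$ if $l\ge k$; $\ 1-2^{k-l}$ if $l<k$ | $(1-2^{k+j})\mathbf 1_{j\le s}$ | in $[-2^{k+1},-1]$ |

Suppose that the ideal values at some time are as listed. Let $Y$ be the largest $|u_l|$ over open bits. By (4.1), the true values of $z,D,w$ differ from the ideal ones by at most $2^{3N}Y$. Hence $Y\le2\eta(2^{N+1}+2^{3N}Y)$. This gives $Y\le2^{N+3}\eta$, so all the differences are at most $2^{-25N}$.

In particular, $z_l$ and $w_l$ have their ideal signs, and
$$|z_l|\ge\tfrac78,\qquad \varepsilon(1+|z_l|)\le\eta|w_l|\le\tfrac18 .$$
So every difference in Table 1 has modulus at least $\varepsilon$, and the bits obey two rules.

- A closed bit stays closed if $z_l>0$, and moves to state $0$ if $z_l<0$.
- An open bit with $z_l>0$ closes if its state is the sign of $w_l$. Otherwise its new state is that sign.

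In the maxima defining $z$ and $D$, the ideal forms differ by at least 1. The ideal values therefore decide those choices.

For $s\le2k$ the choices for $z$ are confirmed, and $D_j$ uses its second form at time $s+1$ exactly when $j\le s+1$. At times $1\le s\le2k$ every open bit is in the state given by the sign of $(-1)^{s-1}$. At time $2k$ we have $w_k<0$, and $w_l>0$ for $l>k$. So bit $k$ closes and the higher open bits move to state $+$.

At time $2k+1$ we have $u_k=1$, while $z_{k-1}$ still uses $1-2u_k$. This gives the listed values of $z$ and $D$. With the odd number $J=\min(2k+1,2l-1)$,
$$w_l=(-\tfrac14)^J-2^k\Big(3+5\sum_{j=1}^J(-\tfrac12)^j\Big).$$
The bracket lies in $[\frac12,\frac74]$, which completes the second row.

In the next step:

- the bits below $k$ move to state $0$;
- the open bits above $k$ move to state $-$;
- the remaining bits stay closed;
- every $D_j$ selects $0$;
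- $z_{k-1}$ selects $2u_k-1$, and $z_{l-1}$ selects $1-2u_l$ for $l<k$.

The new selection is ready with count $m+1$. If all bits are closed at the start, the first row of Table 2 holds for all $s$. ∎

The system (4.1) has negative coefficients. We remove them by the usual device of writing each unknown as a difference.

**Lemma 4.2.** *The iteration above is the PIA for a Markov decision process with the following properties.*

1. *Each state has one or two actions. Each action stops the process with probability at least $\varepsilon/2$. The only rewards are paid on stopping, and they lie in $[-\frac1{16},\frac1{16}]$.*
2. *The states form $N$ groups of bounded size. Transitions occur only within a group or between consecutive groups.*
3. *Along the run from a ready selection with count $0$, the two action values at any state differ by at least $\Gamma:=2^{-90N}$.*
4. *For each $i\le2^N$, some state gains at least $\Gamma$ between times $i$ and $i+1$. Some state gains at least $2^{-13}$ between time $i$ and a later time.*

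*Proof.* Arrange the unknowns in $5N$ blocks, in the order
$$z_N;\ (u_N,u'_N);\ z_{N-1};\ \dots;\ (u_1,u_1');\ z_0;\ D_1;\dots;D_{2N-1};\ w_1;\dots;w_N .$$
Multiply the unknowns in block $j$ by $64^{-j}$. Each form for a rescaled unknown $x$ in block $j$ then reads
$$c+px'+\sum_{y\in I_j}c_yy,\qquad |c|\le\frac{1-p}{32},\quad|c_y|\le\frac{1-p}{12}.$$
Here $I_j$ is a set of at most three unknowns outside the block. We have $p=0$, except in the second form of a bit, where $p=1-\varepsilon$ and $x'$ is the other member of the bit. The only dependence on a later block is through $\pm\eta w_k$, whose rescaled coefficient has modulus at most $\eta\,64^{5N-2}=64^{-2}$.

Introduce a state $\hat x$ for each unknown and a state $\rho_j$ for each block. Write $\rho_y$ for the state attached to the block of $y$. Using the same letters for states and their values, give $\rho_j$ the single action
$$\rho_j=\frac1{12}\sum_{y\in I_j}(\hat y+\rho_y),$$
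and give $\hat x$ one action for each of its forms:
$$\hat x=c+p\hat x'+\sum_{y\in I_j}\Big[\Big(\frac{1-p}{12}+c_y\Big)\hat y+\Big(\frac{1-p}{12}-c_y\Big)\rho_y\Big].$$
The coefficients of the states are nonnegative, with sum at most $1-(1-p)/2$. We read them as transition probabilities and the missing mass as a stopping probability. The payment on stopping is $c$ divided by that mass. This proves (1).

Subtracting the two equations shows that $x=\hat x-\rho_j$ solves the rescaled system. Conversely, given a solution of that system, the equations $\rho_j=\frac1{12}\sum_{y\in I_j}(y+2\rho_y)$ determine $\rho$ by contraction. So solutions correspond bijectively, and each selection has exactly one. Differences of action values equal differences of rescaled forms. Hence the iterations agree, and (3) holds because $\varepsilon\,64^{-5N}=\Gamma$.

For (2), let group $k$ consist of the states attached to the blocks of $z_{k-1}$, $u_k$, $D_{2k-2}$, $D_{2k-1}$ and $w_k$. Add those of $z_N$ to group $N$.

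Finally, the first $2^{N-1}-1$ rounds take more than $2^N$ steps. During them bit $N$ is open and changes state at every step. Values never decrease under the PIA, and a state that changes action gains at least the difference of its action values. Moreover, in the original scale, $\hat u_N=64^{-2}u_N+\rho_2$, and $u_N$ eventually rises from below $\frac12$ to 1. This proves (4). ∎

We redraw this process as a directed graph with three kinds of vertex.

- A *terminal* vertex carries a payment.
- A *chance* vertex $v$ leads to $v^+$ or $v^-$, with probabilities $p_v$ and $1-p_v$.
- A *decision* vertex $v$ leads to $v^+$ or $v^-$, as the controller chooses.

Each action becomes a binary tree of chance vertices whose leaves are states or a terminal vertex. Each state becomes a chance vertex with both edges leading to the same place. That place is the state's only tree, or a decision vertex which chooses between its two trees.

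The graph still has property (2), and no edge joins two decision vertices. Under any selection, the expected number of vertices visited is at most $C/\varepsilon$. In Appendix A we place each group in its own cube and let a diffusion travel along the edges.

## 5. Conclusions

In dimension $d\ge3$, the assumptions used for QLC do not improve the worst-case order of the logarithm of the waiting time. With or without them, that order is $M^{d/(d+1)}$. Two questions remain.

1. What happens in the plane? Theorem 3.2 gives $\exp(CM^{2/3})$ steps, but our example uses a third dimension to keep its edges apart.
2. In our example $\mu_{\pi_i}/M$ varies on the scale $M^{-1/(d+1)}$. What is the right exponent if these fields must be Lipschitz uniformly in $M$?

## Appendix

### A. Proof of Theorem 3.1

We first work in a large ball with small noise, and rescale afterwards. Put $\kappa=1/200$. We will choose a small $\theta>0$ and then a large $\Lambda$. Constants $c,C$ depend only on $d$, while $c_\theta$ may also depend on $\theta$. All estimates hold for $\Lambda$ large in terms of $d$ and $\theta$, uniformly in $N$.

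#### Step 1. Drawing the graph

In a cubic grid of large fixed side, choose $N$ cubes such that consecutive cubes share a face. By traversing a cubic block back and forth, we can arrange that their 2-neighbourhood lies in a ball $B_R$ with $R=CN^{1/d}$.

Place the vertices of group $k$ at points $x_v$ of the $k$-th cube. Use a fixed list of sites for which the closed balls $\bar B(x_v,2)$ are disjoint and interior to the cube. In such a ball write $x-x_v=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and set
$$b=(-s,-y)\ \text{ if $v$ is terminal},\qquad b=(s,-y)\ \text{ otherwise}.$$

For each edge $v\to v^\pm$ draw a smooth simple arc. It leaves the ball of $v$ radially at $(\pm2,0)$, and it enters the ball of $v^\pm$ radially at a point $(0,y)$ with $|y|=2$. Otherwise it avoids the balls. An arc between two cubes crosses their common face once, perpendicularly, at its own point from a fixed finite list.

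Since $d\ge3$, the arcs can be taken pairwise disjoint. On them let $b$ be twice the unit tangent. Only finitely many connection patterns can occur in a cube, and we fix one drawing for each. So the arcs have length at most $C$, and $b$ is $C$-Lipschitz on the union of the balls and arcs. Extend $b$ to a $C$-Lipschitz field on $\mathbb R^d$ with $|b|\le2$.

We now alter the first component of $b$ near the centres.

*Chance vertices.* Replace $s$ by
$$s-\chi(y)\,\lambda_{\operatorname{sgn}s}\operatorname{sgn}(s)\min\{|s|,(2\kappa-|s|)_+\},\qquad\lambda_\pm\in[2,3].$$
Here $\chi$ is a fixed Lipschitz cutoff with values in $[0,1]$, equal to 1 for $|y|\le\frac12$ and to 0 for $|y|\ge\frac34$. The numbers $\lambda_\pm$ depend on the vertex and are chosen in Step 5.

*Decision vertices.* Under the action $\pi\in\{-1,1\}$, replace $s$ by $s+\pi(\theta-|x-x_v|)_+$. We call $B(x_v,\theta)$ a *control ball*. Outside the control balls the action has no effect.

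Call the resulting field $b^\pi$. It satisfies $|b^\pi|\le3$. For terminal $v$, let the reward $f_0$ equal the payment at $v$ on $B(x_v,1)$ and go linearly to zero between radii 1 and 2. Elsewhere put $f_0=0$.

Fix a selection on the graph, and use the corresponding sign on each control ball. Denote the resulting $C$-Lipschitz drift again by $b$. Let $X$ be the diffusion with generator $\mathcal A=\Lambda^{-1}\Delta+b\cdot\nabla$, stopped on $\partial B_R$. Put $\alpha_0=e^{-\Lambda/8}$, and let $U$ solve
$$\mathcal AU=\alpha_0(U-f_0)\ \text{ in }B_R,\qquad U=0\ \text{ on }\partial B_R .$$
Then $|U|\le1$.

Call chance and terminal vertices *stable*, and put $U_v=U(x_v)$ for them. For a decision vertex, let $U_v$ be the number assigned to its selected successor.

#### Step 2. Four elementary estimates

For a stopping time $T$, Dynkin's formula gives
$$|U(x)-E_xU(X_T)|\le2\alpha_0E_xT. \tag{A.1}$$
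The interior gradient estimate, applied at scale $1/\Lambda$, gives
$$|\nabla F(x)|\le C\sup_{B(x,1/\Lambda)}\big(\Lambda|F|+|\mathcal AF|\big). \tag{A.2}$$

Next let $\xi$ be an Itô process of dimension at most $d$ with noise $\sqrt{2/\Lambda}\,dB$. Suppose its drift $g$ satisfies $g\cdot\xi\le-|\xi|^2$ while $|\xi|\le r$. Then $\exp(\Lambda|\xi|^2/4)$ has drift at most $C$ in that region. If $|\xi_0|\le r/2$, it follows that
$$P(|\xi|\text{ reaches }r\text{ by time }T)\le C(1+ET)\,e^{-\Lambda r^2/6}. \tag{A.3}$$

Finally let $S$ be a real process with the same noise, whose drift differs from $S$ by at most $\zeta$. Then $\cosh(2\zeta\Lambda S)$ has drift at least $2\zeta^2\Lambda$. When this is at least 1, the exit time $T$ of $S$ from $(-1,1)$ satisfies
$$ET\le e^{2\zeta\Lambda}. \tag{A.4}$$

#### Step 3. Stable vertices and edges

Let $v$ be terminal. Applying (A.3) with $r=1$ and $T=\Lambda/\alpha_0$ in the probabilistic representation of $U$ gives
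$$U_v=\text{payment at }v+O(e^{-c\Lambda}). \tag{A.5}$$

For any stable $v$, we have $(b(x)-b(x'))\cdot(x-x')\le-|x-x'|^2$ on $B(x_v,\kappa)$. Start two copies of $X$ in $\bar B(x_v,\kappa/2)$ and drive them with the same noise until time $\Lambda$. By (A.3), both stay in $B(x_v,\kappa)$ except with probability $O(e^{-c\Lambda})$. If they do, they end within $e^{-\Lambda}$ of each other. So (A.1) and (A.2) give
$$U=U_v+O(e^{-c\Lambda})\quad\text{on }\bar B(x_v,\kappa/2).$$

Let $\phi_t$ be the flow of $b$. For $X_0=x$ and $t\le t_1$, Gronwall's inequality gives
$$|X_t-\phi_t(x_0)|\le e^{Ct_1}\Big(|x-x_0|+\sqrt{2/\Lambda}\,\sup_{t'\le t_1}|B_{t'}|\Big)$$
up to the exit time. Together with the Gaussian tail bound and (A.1), this proves the following.

**(T)** Suppose the flow from $x_0$ comes within $\kappa/4$ of a stable centre $x_v$ by time $t_1$, while keeping distance at least 1 from $\partial B_R$. Then $U=U_v+O(e^{-c'\Lambda})$ on $\bar B(x_0,\delta')$, where $c',\delta'>0$ depend only on $d$ and $t_1$.

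Consider an edge $v\to v^\pm$ with $v^\pm$ stable. The flow from $x_v\pm e_1$ follows the axis, then the arc, and then a radius in the plane $s=0$. It is within $\kappa/8$ of $x_{v^\pm}$ by time $C$. Hence there is $\delta\in(0,\frac12]$, depending only on $d$, such that every flow line from $\bar B(x_v\pm e_1,\delta)$ comes within $\kappa/4$ of $x_{v^\pm}$ by time $C$, and
$$U=U_{v^\pm}+O(e^{-c\Lambda})\quad\text{on }\bar B(x_v\pm e_1,\delta). \tag{A.6}$$
It is important that $\delta$ and $c$ do not depend on $\theta$. From now on $\theta\le\delta^2/24$.

#### Step 4. The gradient on a control ball

Let $v$ be a decision vertex with selected sign $\pi$, and take $x_v=0$. On the slab $|s|<1$, consider the diffusion $(S,Y)$ with the same noise as $X$ and with drift $(s+\pi(\theta-|x|)_+,-y)$. Let $Q(x)$ be its probability of leaving through $s=1$.

Start this process in $B(0,4\theta)$. By (A.4), its exit time has mean at most $e^{2\theta\Lambda}$. By (A.3), $|Y|$ stays below $\delta$ until then, except with probability $Ce^{-\delta^2\Lambda/12}$. As long as $|Y|<\delta$, the process coincides with $X$. Both successors of $v$ are stable, so (A.1) and (A.6) give
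$$U=U_{v^-}+(U_{v^+}-U_{v^-})Q+O(e^{-c\Lambda})\quad\text{on }B(0,4\theta).$$
On this ball $\mathcal AQ=0$ and $|\mathcal AU|\le2\alpha_0$. Therefore (A.2) yields a constant $c_1=c_1(d)>0$ such that
$$|\partial_sU-(U_{v^+}-U_{v^-})\partial_sQ|\le e^{-c_1\Lambda}\quad\text{on }\bar B(0,\theta). \tag{A.7}$$

We next bound $q=\partial_sQ$ from below. Two copies of $(S,Y)$ with the same noise and the same initial $y$ have the same $Y$, and their $S$-coordinates stay ordered. Thus $q\ge0$. Differentiating the equation for $Q$ shows that, weakly in $B(0,1)$,
$$\Lambda^{-1}\Delta q+b\cdot\nabla q+(\partial_sb_1)q=0 .$$

Where $s\ge\theta$, the drift of $S$ is at least $\theta$, so $e^{-\theta\Lambda S}$ is a supermartingale there. This gives $Q(2\theta,0)\ge1-e^{-\theta^2\Lambda}$. Similarly $Q(-2\theta,0)\le e^{-\theta^2\Lambda}$. Hence $q\ge1$ somewhere on the segment between these points.

Apply (H) along a chain of at most $C\theta\Lambda$ balls of radius $1/\Lambda$. We obtain
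$$q\ge e^{-C_1\theta\Lambda}\quad\text{on }\bar B(0,\theta),\qquad C_1=C_1(d). \tag{A.8}$$
Now fix $\theta$ so small that $C_1\theta\le\min(c_1/2,1/32)$.

#### Step 5. Chance vertices

We first extend (A.6) to an edge ending at a decision vertex with selected sign $\pi$. The flow enters the ball of that vertex along $s=0$. Once $|y|<\theta$, it satisfies
$$\frac{d}{dt}(\pi s)\ge\max(\pi s,\ \theta-|y|).$$
So it reaches $s=\pi$ in a time bounded in terms of $\theta$, at a point with $|y|\le\theta\le\delta$. By Step 3 it then approaches the selected successor. By (T), there is $\delta_\theta>0$ such that, for every edge,
$$U=U_{v^\pm}+O(e^{-c_\theta\Lambda})\quad\text{on }\bar B(x_v\pm e_1,\delta_\theta). \tag{A.9}$$

Start $X$ at the centre of a chance vertex $v$. Until $|s|=1$ or $|y|=\frac12$, it coincides with a pair of independent processes $(S,Y)$. Here $S$ has the drift of Step 1 with $\chi=1$. The process $Y$ is a centred Ornstein–Uhlenbeck process whose coordinates have variance at most $1/\Lambda$.

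By (A.4), the exit time $T$ of $S$ from $(-1,1)$ has mean at most $e^{6\kappa\Lambda}$. Since $6\kappa<1/24$, (A.3) shows that $|Y|$ reaches $\frac12$ before $T$ with probability $O(e^{-c\Lambda})$. By independence, $P(|Y_T|>\delta_\theta)=O(e^{-c_\theta\Lambda})$.

The scale function of $S$ gives
$$P(S_T=1)=\frac{I(\lambda_-)}{I(\lambda_-)+I(\lambda_+)},\qquad I(\lambda)=\int_0^1e^{\Lambda\Phi_\lambda(s)}\,ds,$$
where
$$\Phi_\lambda(s)=\int_0^s\big(\lambda\min\{t,(2\kappa-t)_+\}-t\big)\,dt .$$
We have $\Phi_2\le\frac23\kappa^2$ everywhere, and $\Phi_3\ge\kappa^2$ on $[\kappa,\frac32\kappa]$. So $I(3)/I(2)\ge\frac\kappa2e^{\kappa^2\Lambda/3}$.

By continuity we can choose $\lambda_\pm\in[2,3]$ with $P(S_T=1)=p_v+O(e^{-c\Lambda})$. This choice does not depend on the selection. Now (A.1) and (A.9) give
$$U_v=p_vU_{v^+}+(1-p_v)U_{v^-}+O(e^{-c_\theta\Lambda}). \tag{A.10}$$

#### Step 6. The two-action example

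Let $J(v)$ be the payoff on the graph under the fixed selection. Summing the errors in (A.5) and (A.10) along a path of the graph gives
$$|U_v-J(v)|\le C\varepsilon^{-1}e^{-c_\theta\Lambda}.$$
Take $\Lambda=C_2N$, with $C_2=C_2(d)$ so large that
$$|U_v-J(v)|\le\Gamma/8,\qquad e^{-c_1\Lambda/2}\le\Gamma/4,\qquad e^{-\Lambda/32}\le\Gamma/4 .$$

Suppose the selection occurs in the run of Lemma 4.2. Then $|J(v^+)-J(v^-)|\ge\Gamma$ at each decision vertex. By (A.7) and (A.8), on the whole closed control ball,
$$\operatorname{sgn}\partial_sU=\operatorname{sgn}\big(J(v^+)-J(v^-)\big),\qquad|\partial_sU|\ge e^{-\Lambda/16}. \tag{A.11}$$
So policy improvement for the diffusion produces exactly the next selection. By induction, the two runs agree at every step.

We return to the unit ball by setting
$$\mu(x,\pi)=\Lambda R\,b^\pi(Rx),\qquad f(x)=f_0(Rx),\qquad\alpha=\Lambda R^2\alpha_0 .$$
The payoff is then $U(Rx)/\alpha$. Let $N$ be the largest integer with $4\Lambda R\le M$. Since $\Lambda R=CN^{1+1/d}$, the number $N$ is of order $M^\gamma$. Also $|\mu|\le3M/4$ and $|f|\le1/16$, and $\alpha\le e^{-\Lambda/10}$ for large $M$.

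Write $V_i$ for the payoffs along this run. By Lemma 4.2(4), for $i\le2^N$ and large $M$,
$$\|V_{i+1}-V_i\|_\infty\ge\frac\Gamma{2\alpha}\ge3,\qquad\max_{j>i}\,\sup_x\,(V_j-V_i)\ge\frac{2^{-13}-\Gamma/4}\alpha\ge\frac{2^{-14}}\alpha+2. \tag{A.12}$$
This proves the assertion about two actions.

#### Step 7. Meeting Assumptions 1–3

Write $\mu(x,\pm1)=\mu_0(x)\pm\omega(x)e_1$, where $0\le\omega\le M$. By (A.11), for large $M$ and all $i$,
$$|\partial_1V_i|\ge e^{\Lambda/40}\ge5M\quad\text{on }\operatorname{supp}\omega .$$

Choose a smooth convex $\psi$ with $\psi(t)=|t|$ for $|t|\ge4M$ and $\psi''\le1/(2M)$. For $0<\tau\le\frac12$, define
$$H(x,p)=f(x)+\mu_0(x)\cdot p+\omega(x)\psi(p_1)+\frac\tau2|p|^2,\qquad\tilde f(x,\pi)=\min_p\{H(x,p)-\pi\cdot p\}.$$
Since $\tau I\le D_p^2H\le I$, the function $\tilde f$ is smooth in $\pi\in\mathbb R^d$, and $D_\pi^2\tilde f=-(D^2_pH)^{-1}\le-I$. So the problem with drift $\pi$ and reward $\tilde f$ satisfies Assumptions 1–3.

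The unique maximizer of $\pi\cdot p+\tilde f(x,\pi)$ is $\pi=D_pH(x,p)$. If $\omega(x)=0$ or $|p_1|\ge4M$, this maximizer and its reward are
$$\mu(x,\operatorname{sgn}p_1)+\tau p\qquad\text{and}\qquad f(x)-\frac\tau2|p|^2. \tag{A.13}$$

Let $K=1+\sup_i\|\nabla V_i\|_\infty$. This is finite, because only finitely many $V_i$ are distinct. We claim that, for small $\tau$, the new problem has a run of the form
$$\tilde\pi_i=\mu_{\pi_i}+\tau p^i,\qquad\tilde f^{\tilde\pi_i}=f-\frac\tau2|p^i|^2,\qquad p^i\text{ Lipschitz},\quad|p^i|\le K .$$
For $i=0$, take a Lipschitz field $p^0$ with $|p^0|\le4M$ that equals $4M\pi_0e_1$ on each control ball, and use (A.13).

Suppose the claim holds at time $i$, and let $\tilde V_i$ be the payoff. For small $\tau$, the drift is bounded by $M$ and the reward by 1. Moreover
$$(\Delta+\tilde\pi_i\cdot\nabla-\alpha)(\tilde V_i-V_i)=\tau\big(\tfrac12|p^i|^2-p^i\cdot\nabla V_i\big).$$
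By (B.1) and (B.2) below, $\|\tilde V_i-V_i\|_{C^1}\le C(M)K^2\tau$. This is at most 1 for a choice of $\tau$ that does not depend on $i$.

Thus, on $\operatorname{supp}\omega$, the derivative $\partial_1\tilde V_i$ has the sign of $\partial_1V_i$ and modulus at least $4M$. By (A.13), the claim holds at time $i+1$ with $p^{i+1}=\nabla\tilde V_i$, which is Lipschitz by Schauder theory.

The new run satisfies Assumption 4, and $\|\tilde V_i-V_i\|_\infty\le1$ for every $i$. So (3.1) follows from (A.12). ∎

### B. Proof of Theorem 3.2

We may assume that $M$ is large. Write $V_i=V^{\pi_i}$, $W_i=V_{i+1}-V_i$ and $\mu_i=\mu_{\pi_i}$. Let $G_i=(\alpha-L^{\pi_i})^{-1}$, with zero boundary values. Put
$$\ell=M^{-1/(d+1)},\qquad h=M\ell=\ell^{-d}=M^\gamma,\qquad\mathcal E_\ell=\{x\in\mathcal E:\operatorname{dist}(x,\partial\mathcal E)\ge\ell\}.$$
We will sort the policies into $e^{Ch}$ types, and show that each recurrence of a type forces progress.

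#### Step 1. Linear estimates

Translate so that $0<x_1<D$ on $\mathcal E$, and let $k_0=2\nu M$. The barrier $e^{k_0D}-e^{k_0x_1}$ gives
$$G_i1\le e^{CM}. \tag{B.1}$$

Let $u=G_ig$. The $W^{2,2d}$ estimate for $\operatorname{tr}(aD^2)$ [6, Lemma 9.17] and Sobolev's embedding give
$$\|u\|_{C^{1,1/2}}\le C\big(\|g\|_\infty+M\|u\|_{C^1}\big).$$
Combine this with the interpolation inequality $\|u\|_{C^1}\le t\|u\|_{C^{1,1/2}}+Ct^{-2(d+1)}\|u\|_{L^1}$, taking $t$ to be a small multiple of $1/M$. We get
$$\|G_ig\|_{C^1}\le\frac{\|g\|_\infty}{4M}+CM^C\|G_ig\|_{L^1}. \tag{B.2}$$

The distance to $\partial\mathcal E$ has bounded second derivatives on $\mathcal E\setminus\mathcal E_\ell$ [6, Lemma 14.16]. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=(e^{k_0(\ell-t)}-1)_+$. The function $\varphi=\psi(\operatorname{dist}(\cdot,\partial\mathcal E))$ lies in $W^{2,\infty}$ and is constant on $\mathcal E_\ell$. On $\mathcal E\setminus\mathcal E_\ell$,
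$$L^{\pi_i}\varphi\le-\frac{k_0}\nu(\psi'+1)+(C+M)\psi'\le-1 .$$
By comparison,
$$G_i\mathbf 1_{\mathcal E\setminus\mathcal E_\ell}\le\varphi\le e^{Ch}. \tag{B.3}$$

#### Step 2. Residuals

Let
$$\mathcal R_i=(\mu_{i+1}-\mu_i)\cdot\nabla V_i+f^{\pi_{i+1}}-f^{\pi_i}\ge0,\qquad r_i=\|\mathcal R_i\|_\infty .$$
Since $\pi_{i+1}$ is a maximizer, every policy $\pi$ satisfies
$$(\alpha-L^\pi)(V^\pi-V_i)\le\mathcal R_i, \tag{B.4}$$
with equality for $\pi=\pi_{i+1}$. In particular $W_i=G_{i+1}\mathcal R_i\ge0$.

The same maximality gives $\mathcal R_{i+1}\le(\mu_{i+2}-\mu_{i+1})\cdot\nabla W_i\le2M|\nabla W_i|$. By (B.2),
$$r_{i+1}\le\tfrac12r_i+CM^C\|W_i\|_{L^1}. \tag{B.5}$$
Put $t_i=r_i+\|W_i\|_{L^1}$. From (B.1) and (B.2) we have $t_i\le e^{CM}$.

#### Step 3. Types

Let $m_i\in H_0^1$ be the solution of the adjoint problem
$$\operatorname{div}\big(a\nabla m_i+(\operatorname{div}a-\mu_i)m_i\big)-\alpha m_i=-1 .$$
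It exists by the Fredholm alternative, and it is continuous in $\mathcal E$. We have $\int G_ig=\int m_ig$ for bounded $g$, so $m_i\ge0$. It is the occupation density of $\pi_i$ when the initial measure is Lebesgue measure.

The set $\mathcal E_\ell$ is convex. Chaining (H) with $r=1/M$ along a segment gives
$$|\log(1+m_i(x))-\log(1+m_i(y))|\le C(1+M|x-y|),\qquad x,y\in\mathcal E_\ell. \tag{B.6}$$
Since $\int m_i\le e^{CM}$ by (B.1), it follows that $0\le\log(1+m_i)\le CM$ on $\mathcal E_\ell$.

Take the closed grid cubes of side $\ell$ that meet $\mathcal E_\ell$. There are at most $C\ell^{-d}=Ch$ of them, and their intersection graph is connected. Choose a point $x_P\in\mathcal E_\ell$ in each such cube $P$. The *type* of $\pi_i$ is the integer vector
$$\big(\lfloor h^{-1}\log(1+m_i(x_P))\rfloor\big)_P .$$

By (B.6), the entries for intersecting cubes differ by at most $C$. Counting along a spanning tree, there are at most $CM\cdot C^{Ch}\le e^{C'h}$ types. Also by (B.6), if $\pi_j$ and $\pi_k$ have the same type, then
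$$1+m_k\le e^{Ch}(1+m_j)\quad\text{on }\mathcal E_\ell. \tag{B.7}$$

#### Step 4. Recurrence of a type

Suppose that $j\le k$, and that $\pi_{j+1}$ and $\pi_{k+1}$ have the same type. We use $W_l\ge0$, then (B.4), and then (B.7) and (B.3):
$$
\begin{aligned}
\sum_{l=j}^k\|W_l\|_{L^1}=\int(V_{k+1}-V_j)&\le\int m_{k+1}\mathcal R_j\\
&\le e^{Ch}\int_{\mathcal E_\ell}(1+m_{j+1})\mathcal R_j+e^{Ch}r_j\\
&\le e^{C'h}t_j .
\end{aligned}
$$
The last line uses $\int m_{j+1}\mathcal R_j=\|W_j\|_{L^1}$. Summing (B.5) now gives
$$\sum_{l=j}^kt_l\le Kt_j,\qquad K=e^{Ch}. \tag{B.8}$$

Among $0,\dots,i$ there are $q\ge ie^{-Ch}$ indices $j_1<\dots<j_q$ for which the policies $\pi_{j_n+1}$ share a type. Let $S_n=t_{j_n}+\dots+t_{j_q}$. By (B.8), $S_n\le K(S_n-S_{n+1})$, so $S_{n+1}\le(1-1/K)S_n$. Therefore
$$r_{j_q}\le S_q\le K(1-1/K)^{q-1}t_{j_1}\le\exp\big(CM-ie^{-Ch}\big).$$

In particular $\inf_jr_j=0$. For any policy $\pi$, (B.4) gives $V^\pi\le V_j+C_\pi r_j$, with $C_\pi$ independent of $j$. Hence $V_j$ increases to $V$. Applying (B.4) and (B.1) with $\pi=\pi_k$ and letting $k\to\infty$, we obtain
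$$0\le V-V_i\le V-V_{j_q}\le e^{CM}r_{j_q}.$$
This proves the theorem. ∎

For Remark 2, note that (B.4) gives $V_{k+1}-V_j\le r_j/\alpha$ when $\alpha>0$. So (B.8) holds for all $j\le k$ with $K=CM^C/\alpha$, and Step 4 applies with a single type.
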